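# The Price of Complexity Separation Under Data Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex federated problems whose devices form $m$ groups, each with its own similarity constant and a possibly non-convex loss. The goal is to contact every group only as often as its similarity requires. For two groups, we give a deterministic method that is optimal for both, with no additional convexity assumption and no extra logarithm. For general $m$, we show that the smallest overhead of a deterministic method is $\exp\Theta(\min\{m,\sqrt{\log\kappa}\})$, where $\kappa$ is the ratio of the total dissimilarity to the strong convexity constant. In particular, the exponential factor of recursive sliding is unavoidable in this setting.

## 1 Introduction

In federated learning, the server usually represents some parts of the data much better than others. Suppose that the devices form $m$ groups and that the server has an approximation of the loss of each group. The training problem is

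$$
\min_{x\in\mathbb R^d}\Big[h(x)=\varphi(x)+\sum_{i=1}^m p_i(x)\Big].\tag{1}
$$

Here $\varphi$ is the sum of the server's approximations, and $p_i$ is the loss of group $i$ minus its approximation. Working with $\varphi$ needs no communication, while evaluating $p_i$ takes a round with group $i$.

**Definition 1 (Similarity).** Two functions are $\delta$-related if their difference has a $\delta$-Lipschitz gradient. For twice differentiable functions, this means that their Hessians differ by at most $\delta$ in norm.

Bylinkin et al. (2026) introduced this problem for two groups $M_f,M_g$ with losses $f,g$ and similarity constants $\delta_f<\delta_g$. In their notation, $\varphi=f_1+g_1$, $p_1=f-f_1$ and $p_2=g-g_1$. For $\mu$-strongly convex $h$, their Theorem 3 gives

$$
\mathcal O\Big(\sqrt{\tfrac{\delta_f}{\mu}}\log\tfrac1\varepsilon\Big),\qquad
\mathcal O\Big(\big(\tfrac{\delta_g}{\delta_f}\big)^{3/2}\sqrt{\tfrac{\delta_g}{\mu}}\log\tfrac1\varepsilon\Big)
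$$

rounds with $M_f$ and $M_g$. If $g$ is convex, their Theorem 4 replaces $(\delta_g/\delta_f)^{3/2}$ by a logarithmic factor. In both results, one group pays an overhead so that the other can be contacted rarely. This leads to the question:

<p align="center"><i>How large an overhead does complexity separation really require?</i></p>

## 2 Related Works

### 2.1 Composite Optimization

Gradient sliding (Lan, 2016; Lan and Ouyang, 2016) separates the oracle complexities of two convex summands, and Wu et al. (2026) give a parameter-free version. Kovalev et al. (2022) allow one of the two summands to be non-convex. Kovalev and Borodich (2024) handle $m$ convex summands by recursion, with a factor $6^m$ in the complexity. They do not claim that this factor is necessary.

Woodworth and Srebro (2016) consider $m$ summands that are all $\delta$-smooth. They show that deterministic methods need $\Omega(m\sqrt{m\delta/\mu}\log\frac1\varepsilon)$ gradient calls in total. This loss is polynomial in $m$ and reflects the addition of the smoothness constants. We know of no earlier lower bound showing an exponential loss.

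### 2.2 Similarity

DANE (Shamir et al., 2014) used similarity to save communication. For one group, Arjevani and Shamir (2015) proved the lower bound $\Omega(\sqrt{\delta/\mu}\log\frac1\varepsilon)$, and Kovalev et al. (2022) attained it. Later work covers client sampling (Lin et al., 2023) and capped participation (Wang, 2026). The closest work to ours is Bylinkin et al. (2026), where different groups have different constants.

## 3 Our Contribution

- **Exact separation for any fixed number of groups.** For two groups, we obtain $\mathcal O(\sqrt{\delta_f/\mu}\log\frac1\varepsilon)$ and $\mathcal O(\sqrt{\delta_g/\mu}\log\frac1\varepsilon)$ rounds, with $f$ and $g$ both possibly non-convex. This strengthens Theorems 3 and 4 of Bylinkin et al. (2026).
- **An exponential lower bound.** With $m$ groups, every deterministic method can be forced to exceed the single-group complexity of some group by a factor $\Omega((5/4)^m)$. This holds at every accuracy and without a linear span assumption. It is the main technical result of the paper.
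- **The price of separation.** The best deterministic overhead is $\exp\Theta(\min\{m,\sqrt{\log\kappa}\})$. Hence no bound polynomial in $m$ and $\log\kappa$ is possible.

## 4 Setting

### 4.1 Notation

In a *round with group $i$*, the server sends one point $x$ and learns $p_i(x)$ and $\nabla p_i(x)$. A deterministic method knows $\varphi$, $\mu$ and the similarity constants. It chooses the next group, the next point and its output as arbitrary functions of the previous answers.

We write $x_*$ for the minimizer of $h$. A point $x$ is an $\varepsilon$-solution if $\|x-x_*\|\le\varepsilon\|x_0-x_*\|$. Throughout, $0<\varepsilon\le1/4$.

### 4.2 Assumptions

**Assumption 1.** The function $h$ is differentiable and $\mu$-strongly convex.

**Assumption 2.** Each $\nabla p_i$ is $\delta_i$-Lipschitz, and $\delta_0:=\mu\le\delta_1\le\dots\le\delta_m$.

No summand is assumed convex. We call $(\mu,\delta_1,\dots,\delta_m)$ the *profile* and put $\Delta_i=\delta_1+\dots+\delta_i$. We measure the overhead against $\Delta_i$, so that the known effect of adding constants is not counted.

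**Definition 2 (Price of separation).** Let $\Pi(m,\kappa,\varepsilon)$ be the infimum of all $B$ with the following property. For every dimension and every profile with at most $m$ groups and $\sum_i\delta_i\le\kappa\mu$, some deterministic method finds an $\varepsilon$-solution of every instance using at most $B\sqrt{\Delta_i/\mu}\,\log_2\frac1\varepsilon$ rounds with each group $i$.

## 5 Complexity Separation via Small Gradients

As in Kovalev et al. (2022), we linearize the most similar component, add a proximal term, and solve the subproblem to a small gradient norm. The proximal term absorbs the non-convexity caused by linearization. The subproblem is therefore again of the form (1), with one group fewer.

Below, $F$ is the sum of $p_i+\dots+p_m$ and a function known to the server.

> **Algorithm 1:** $\mathtt{Step}_i(F,w)$
>
> 1. Query group $i$ at $w$ and set $G(x)=F(x)-p_i(x)+\langle\nabla p_i(w),x\rangle+\delta_i\|x-w\|^2$.
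> 2. Compute $y=\mathtt{Solve}_{i+1}(G,w)$, where $\mathtt{Solve}_{m+1}$ minimizes $G$ on the server.
> 3. Query group $i$ at $y$ and return $y$.

> **Algorithm 2:** $\mathtt{Solve}_i(F,x)$
>
> **Parameters:** $K=\lceil4\sqrt{\delta_i/\delta_{i-1}}\rceil$, $a_k=\frac{k}{4\delta_i}$, $A_k=\frac{k(k+1)}{8\delta_i}$.
>
> 1. Set $y_0=z_0=x$. For $k=1,\dots,K$:
> $$y_k=\mathtt{Step}_i\Big(F,\tfrac{A_{k-1}y_{k-1}+a_kz_{k-1}}{A_k}\Big),\qquad z_k=z_{k-1}-a_k\nabla F(y_k).$$
> 2. Set $v_{K+1}=y_K$ and $r_{K+1}=0$. For $k=K,\dots,1$:
> $$v_k=\mathtt{Step}_i\big(F-\langle r_{k+1},\cdot\rangle,\ v_{k+1}-a_kr_{k+1}\big),\qquad r_k=\tfrac{A_{k-1}r_{k+1}+a_k\nabla F(v_k)}{A_k}.$$
> 3. Return $v_1$.

The first pass is the scheme of Monteiro and Svaiter (2013). The second reverses its coefficients in time. This idea comes from OGM-G (Kim and Fessler, 2021), its proximal versions (Lee et al., 2021) and mirror duality (Kim et al., 2023). Concatenating two such passes was suggested by Nesterov et al. (2021).

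**Theorem 1.** *Under Assumptions 1–2, $\lceil\log_2\frac1\varepsilon\rceil$ repetitions of $x\leftarrow\mathtt{Solve}_1(h,x)$ give an $\varepsilon$-solution. The number of rounds with group $i$ is at most*

$$
2\cdot10^{i}\sqrt{\delta_i/\mu}\,\big\lceil\log_2\tfrac1\varepsilon\big\rceil .
$$

*If $\nabla\varphi$ is $L$-Lipschitz with $L\ge\delta_m$, the exact minimizations on the server can be replaced by a total of $2\cdot10^{m+1}\sqrt{L/\mu}\,\lceil\log_2\frac1\varepsilon\rceil$ evaluations of $\nabla\varphi$.*

Appendix B contains the proof.

### 5.1 Discussion

For fixed $m$, every round count in Theorem 1 is optimal. To see this, set all components except $p_i$ to zero and take $\varphi=\frac{\mu+\delta_i}{2}\|x\|^2$. Then $h$ can be any $\mu$-strongly convex function with a $(\mu+2\delta_i)$-Lipschitz gradient. In high dimension, deterministic methods need $\Omega(\sqrt{\delta_i/\mu}\log\frac1\varepsilon)$ queries on this class (Nemirovski and Yudin, 1983).

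Section 6.1 of Bylinkin et al. (2026) states that a dependence on $\delta_g/\delta_f$ cannot be avoided without further conditions on the summands. Theorem 1 shows that it can.

## 6 Complexity Separation via Merging

With many groups, it pays to shorten the recursion. We merge groups whose values $\Delta_i$ are comparable and contact them together.

**Theorem 2.** *Let Assumptions 1–2 hold, let $\Delta_m\le\kappa\mu$, and put $J=\lceil\sqrt{\log_2(2\kappa)}\rceil$. After merging, the method of Theorem 1 finds an $\varepsilon$-solution using at most*

$$
2\cdot15^{J}\sqrt{\Delta_i/\mu}\,\big\lceil\log_2\tfrac1\varepsilon\big\rceil
$$

*rounds with group $i$.*

Appendix C contains the proof.

### 6.1 Discussion

Both theorems lose a constant factor at each level of recursion. This may look like a side effect of restarting the inner solver. The next section shows that every deterministic method has such a loss.

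## 7 Limits of Complexity Separation

A classical resisting oracle reveals one new affine piece of a smoothed maximum per query (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). We start from this technique and maintain $2^{m-1}$ chains of pieces, one at each leaf of a binary tree.

Informally, two sibling subtrees have opposite slopes along one coordinate, so a query can advance both only near their crossing. We cover the crossing with an extra piece. Its descent direction is cancelled in the answer of group $m$ by a small non-convex term, which belongs to a rarely contacted group. The crossing keeps moving away from the points where that group has been queried. Thus each query advances only one leaf. Every level of the tree then multiplies the progress per query by $16/25$, and the required number of rounds by $5/4$.

**Theorem 3.** *For every $m\ge2$, there is a profile with $\Delta_i\le2\delta_i$ and $\log(\Delta_m/\mu)=\mathcal O(m^2)$ for which the following holds. Let $0<\varepsilon\le1/4$ and let $d$ be large enough. Suppose that a deterministic method finds an $\varepsilon$-solution of every instance satisfying Assumptions 1–2 with this profile. Then, on some instance and for some $i$, it makes more than*

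$$
\frac1{60}\Big(\frac54\Big)^{m-1}\sqrt{\frac{\delta_i}{\mu}}\,\log_2\frac1\varepsilon
$$

*rounds with group $i$. The instance can be chosen infinitely differentiable, with $\varphi=0$.*

The oracle is built in Appendix D, and Appendix E completes the proof. Combining the three theorems answers our question.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $m\ge1$, $\kappa\ge1$ and $0<\varepsilon\le1/4$,*

$$
c\,e^{c\nu}\le\Pi(m,\kappa,\varepsilon)\le C\,e^{C\nu},\qquad \nu=\min\{m,\sqrt{\log\kappa}\}.
$$

Appendix F contains the proof.

### 7.1 Discussion

Since $\varphi=0$, Theorem 3 also applies to ordinary gradient sliding for a strongly convex sum of non-convex functions. The overhead multiplies $\log\frac1\varepsilon$, so it persists at high accuracy.

The result is asymptotic, and the hard instances have very large condition numbers. The best base of the exponent in $m$ lies between $5/4$ and $10$, and we do not determine it. The lower bound concerns deterministic methods that send one point per round. Whether it extends to randomized methods remains open.

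## References

- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, 2017.
- D. Bylinkin, S. Skorik, D. Bystrov, L. Berezin, A. Avetisyan, A. Beznosikov. Accelerated methods with complexity separation under data similarity for federated learning problems. arXiv:2601.08614, 2026.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
- D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. JOTA, 2021.
- J. Kim, C. Park, A. Ozdaglar, J. Diakonikolas, E. Ryu. Mirror duality in convex optimization. arXiv:2311.17296, 2023.
- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.
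- D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024.
- G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.
- G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905, 2016.
- J. Lee, C. Park, E. Ryu. A geometric structure of acceleration and its role in making gradients small fast. NeurIPS, 2021.
- D. Lin, Y. Han, H. Ye, Z. Zhang. Stochastic distributed optimization under average second-order similarity: algorithms and analysis. arXiv:2304.07504, 2023.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
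- Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. Optim. Methods Softw., 2021.
- O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- R. Wang. Hessian-similar optimization with capped participation: lower bounds and virtual masters. arXiv:2610.33835, 2026.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- Y. Wu, Y. Ouyang, Z. Zhang, Q. Luo. Universal and parameter-free gradient sliding for composite optimization. arXiv:2603.23492, 2026.

---

# Appendix

## A Auxiliary Lemmas

**Lemma 1 (Moreau envelope; see Bauschke and Combettes, 2017).** *Let $Q:\mathbb R^d\to\mathbb R$ be convex, and let $M(z)=\min_y[Q(y)+\frac12\|y-z\|^2]$, with minimizer $y(z)$. Then $M$ is convex, $\nabla M(z)=z-y(z)$ is $1$-Lipschitz, and*

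$$
M(z)=\max_G\big[\langle G,z\rangle-Q^*(G)-\tfrac12\|G\|^2\big].
$$

*The maximum is attained at $G=\nabla M(z)$.*

**Lemma 2.** *Let $F$ be convex and differentiable, with a minimizer $x_F$. Suppose that every call $y=\mathtt{Step}_i(\tilde F,w)$ made by $\mathtt{Solve}_i(F,x)$ satisfies*

$$
\langle\nabla\tilde F(y),w-y\rangle\ge\frac1{4\delta_i}\|\nabla\tilde F(y)\|^2.\tag{2}
$$

*Then $\|\nabla F(v_1)\|\le\|x-x_F\|/A_K$.*

*Proof.* We use $A_k=A_{k-1}+a_k$ and $\frac1{4\delta_i}\ge\frac{a_k^2}{2A_k}$.

In the first pass, let $w_k$ be the second argument of the $k$-th call. Convexity and (2) give

$$
\begin{aligned}
&A_k[F(y_k)-F(x_F)]-A_{k-1}[F(y_{k-1})-F(x_F)]\\
&\quad\le A_k\langle\nabla F(y_k),y_k-w_k\rangle+a_k\langle\nabla F(y_k),z_{k-1}-x_F\rangle\\
&\quad\le\tfrac12\|z_{k-1}-x_F\|^2-\tfrac12\|z_k-x_F\|^2 .
\end{aligned}
$$

Summing yields $F(y_K)-F(x_F)\le\|x-x_F\|^2/(2A_K)$.

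In the second pass, put $d_k=\nabla F(v_k)-r_{k+1}$, so that $r_k=r_{k+1}+\frac{a_k}{A_k}d_k$. Define

$$
B_k=F(v_k)-F(v_1)-\langle r_k,v_k-v_1\rangle,\qquad
B_k'=F(v_k)-F(v_1)-\langle r_{k+1},v_k-v_1\rangle .
$$

Convexity of $F-\langle r_{k+1},\cdot\rangle$ and (2) give

$$
B_{k+1}-B_k'\ge\langle d_k,v_{k+1}-v_k\rangle\ge a_k\langle d_k,r_{k+1}\rangle+\frac{a_k^2}{2A_k}\|d_k\|^2=\frac{A_k}2\big(\|r_k\|^2-\|r_{k+1}\|^2\big).
$$

By the definition of $r_k$ and convexity,

$$
A_kB_k=A_{k-1}B_k'+a_k\big[F(v_k)-F(v_1)-\langle\nabla F(v_k),v_k-v_1\rangle\big]\le A_{k-1}B_k' .
$$

Thus $B_k'/A_k\ge B_k/A_{k-1}$ for $k\ge2$, while $B_1'=0$. Divide the estimate of $B_{k+1}-B_k'$ by $A_k$ and sum over $k$:

$$
\tfrac12\|r_1\|^2\le\frac{B_{K+1}}{A_K}=\frac{F(y_K)-F(v_1)}{A_K}\le\frac{\|x-x_F\|^2}{2A_K^2}.
$$

Finally, $r_1=\nabla F(v_1)$ because $A_0=0$. ∎

## B Proof of Theorem 1

We show by downward induction on $i$ that, for strongly convex $F$, the point $y=\mathtt{Solve}_i(F,x)$ satisfies

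$$
\|\nabla F(y)\|\le\tfrac{\delta_{i-1}}2\|x-x_F\|.\tag{3}
$$

For $i=m+1$ the gradient is zero. Assume (3) for $i+1$, and consider $y=\mathtt{Step}_i(\tilde F,w)$ with convex $\tilde F$. The function $\delta_i\|\cdot-w\|^2-p_i$ is $\delta_i$-strongly convex, and hence so is $G$. Therefore

$$
\|\nabla G(y)\|\le\tfrac{\delta_i}2\|w-x_G\|\le\tfrac{\delta_i}2\|w-y\|+\tfrac12\|\nabla G(y)\|,
$$

which gives $\|\nabla G(y)\|\le\delta_i\|w-y\|$. By the definition of $G$,

$$
\nabla\tilde F(y)-2\delta_i(w-y)=\nabla G(y)+\nabla p_i(y)-\nabla p_i(w).\tag{4}
$$

The right side has norm at most $2\delta_i\|w-y\|$. Squaring this bound gives (2). Lemma 2 and $A_K\ge K^2/(8\delta_i)\ge2/\delta_{i-1}$ now give (3).

For $i=1$, inequality (3) and strong convexity show that each repetition halves the distance to $x_*$.

It remains to count rounds. By (4) and induction, the gradient at each returned point is known without further queries. Group $i$ is thus contacted only in $\mathtt{Step}_i$, twice per call. Each call of $\mathtt{Solve}_j$ makes $2K\le10\sqrt{\delta_j/\delta_{j-1}}$ calls of $\mathtt{Step}_j$. Multiplying over $j\le i$ gives at most $10^i\sqrt{\delta_i/\mu}$ calls of $\mathtt{Step}_i$ per repetition.

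For the last claim, treat $\varphi$ as a component $p_{m+1}$ with $\delta_{m+1}=L$. The innermost problem is then an explicit quadratic. ∎

## C Proof of Theorem 2

Put $\rho=2^J$, so that $\rho^J>\kappa$. For $j=1,\dots,J$, merge all groups with $\rho^{j-1}\le\Delta_i/\mu<\rho^j$. The sum of their components has a $\mu\rho^j$-Lipschitz gradient. Apply Theorem 1 to these $J$ sums. In each repetition, a member $i$ of block $j$ takes part in at most

$$
2\cdot10^j\rho^{j/2}\le2\cdot10^J\,2^{J/2}\sqrt{\Delta_i/\mu}\le2\cdot15^J\sqrt{\Delta_i/\mu}
$$

rounds. ∎

## D Resisting Oracle for the Lower Bound

### D.1 Parameters

Let $n=m-1$, $S=100\cdot2^n$ and $q=16/25$. Note that $q^n\ge100/S$. For $j=1,\dots,n$, put

$$
\tau_j=S^{60(2n-j)},\quad T_j=S^{55}\tau_j,\quad w_j=S^3\tau_j,\quad L_j=S^{27}\sqrt{\tau_j},\quad \bar g_j=S^2/\sqrt{\tau_j}.
$$

Let $T=S^{120n}$. Then $T=S^5T_1=\tau_n^2$, and $\tau_j=S^5T_{j+1}$ for $j<n$. Further, put

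$$
D=2q^nT,\qquad H=5D,\qquad E=2T+\sum_{j=1}^n\Big(\frac TS+\frac{2^{j-1}T}{S^2}\Big)\in[2T,3T].
$$

The profile is

$$
\mu=\frac1{4EH-2},\qquad\delta_j=S^{-18}\tau_j^{-2}\quad(j\le n),\qquad\delta_m=3 .
$$

It satisfies

$$
\frac1{120\,q^nT^2}\le\mu\le\frac S{T^2}.\tag{5}
$$

Consequently $\mu\le\delta_1$, $\Delta_i\le2\delta_i$ and $\log(\Delta_m/\mu)=\mathcal O(m^2)$.

The oracle runs *stages* $r=0,\dots,R$, each with steps $t=0,\dots,T-1$. At level $j$, a stage is divided into *epochs* of $T_j$ steps and *phases* of $\tau_j$ steps.

Stage $r$ is shrunk by the substitution $\phi(x)\mapsto4^{-r}\phi(2^rx)$. This preserves the function $\frac12\|y-x\|^2$ and all bounds on second derivatives. When discussing a single stage, we use its own units, as if $r=0$.

### D.2 Coordinates and Lines

The instance depends on linear forms $\langle e,x\rangle$ with orthonormal vectors $e$. To *open* such a coordinate is to fix $e$ orthogonal to all vectors fixed earlier and to all points submitted so far. Each stage uses its own coordinates, with the following weights.

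| Coordinate | Number | Weight $u_e$ |
|---|---|---|
| $\xi_t$ and $\omega_t$ | one of each per step | $1$ |
| *clock* $c_j=\langle e,x\rangle/L_j$ | one per epoch of level $j$ | $L_j$ |
| *key* $\zeta_k=\langle e_k,x\rangle$ | $2^{j-1}$ per phase of level $j$ | $S/\bar g_j$ |

Let $u=\sum_eu_ee$, summed over the stage. Then $\|u\|^2=E$. We write $u^{(r)}$ when the stage matters. Each stage also has an affine *base* $\pi$, which depends only on coordinates of earlier stages. In the original units,

$$
\pi_0=0,\qquad\pi_{r+1}(x)=\pi_r(x)-4^{-r}D-2^{-r}\frac{\langle u^{(r)},x\rangle}{2E}.\tag{6}
$$

Consider the tree of binary words $v$ of length at most $n$. An internal node $v$ has *level* $|v|+1$. Define

$$
s_\emptyset=1,\qquad s_{v0}=\tfrac45s_v,\qquad s_{v1}=\tfrac85s_v,
$$

so that $100/S\le s_v\le S/100$.

The state of the oracle consists of a number $b$, set to $0$ at the start of each stage, and a *pivot* $\gamma_v$ at each internal node. Together with the current clocks, the state defines affine functions called *lines*:

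$$
\ell_\emptyset=\pi-b,\qquad\ell_{v0}=\ell_v-\tfrac15s_v(c_j-\gamma_v),\qquad\ell_{v1}=\ell_v+\tfrac35s_v(c_j-\gamma_v),
$$

where $j$ is the level of $v$. Since $\ell_v=\frac34\ell_{v0}+\frac14\ell_{v1}$, every line is at most $\mathcal C=\max_\lambda\ell_\lambda$. Here and below, $\lambda$ ranges over the leaves.

For $a\ge0$, define the operation $\mathtt{Lower}$ recursively:

- $\mathtt{Lower}(\emptyset,a)$ adds $a$ to $b$.
- $\mathtt{Lower}(v0,a)$ calls $\mathtt{Lower}(v,a)$.
- $\mathtt{Lower}(v1,a)$ calls $\mathtt{Lower}(v,a/4)$ and adds $5a/(4s_v)$ to $\gamma_v$.

In the last case, moving the pivot raises the subtree of $v0$ by $a/4$ and lowers the subtree of $v1$ by $3a/4$. By induction, $\mathtt{Lower}(v,a)$ lowers the lines in the subtree of $v$ by exactly $a$, and every other line by an amount in $[0,a]$.

Since $s_{v0}^2=s_{v1}^2/4=qs_v^2$, the call $\mathtt{Lower}(\lambda,s_\lambda^2)$ passes the amount $s_v^2q^{n-|v|}$ to each ancestor $v$. Hence

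$$
\mathtt{Lower}(\lambda,s_\lambda^2)\ \text{ adds } q^n\text{ to } b\text{ and at most } S/20\text{ to each pivot.}\tag{7}
$$

### D.3 The Instance and the Oracle

The oracle creates affine *pieces*, which never change after their creation. There are four kinds: floors, links, walls and guards. With every coordinate $e$, it creates the *guard*

$$
\pi-D-\langle e,x\rangle/u_e .
$$

The other pieces are given in Algorithm 3.

Fix a smooth $\eta:\mathbb R\to[0,1]$ with $\eta=1$ on $[-1,1]$, $\eta=0$ outside $(-2,2)$, $|\eta'|\le2$ and $|\eta''|\le10$. Each floor $k$ has a stage $r$, a level $j$, a clock $c_j$, a key $\zeta_k$ and a centre $\bar\gamma_k$. In the original units, define its *bump* $\beta_k$ by

$$
g_k=2^{-r}\bar g_j,\qquad\varrho_k=2^{-r}w_jL_j,\qquad\beta_k(x)=g_k\,\eta\Big(\frac{c_j(2^rx)-\bar\gamma_k}{w_j}\Big).
$$

Let $P$ be the maximum of $\pi_{R+1}$ and all pieces. Put $\beta(x)=\sum_k\beta_k(x)e_k$ and

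$$
Q(y)=P(y)+\sum_kg_k\max\{0,-\zeta_k(y)\},
$$

$$
\Phi(x)=\min_y\Big[Q(y)+\langle\beta(x),y-x\rangle+\tfrac12\|y-x\|^2\Big].\tag{8}
$$

The instance has $x_0=0$, $\varphi=0$ and

$$
h=\Phi+\mu\|x\|^2,\qquad p_j=-\sum_{k\text{ of level }j}\beta_k\,\varrho_k\sin\frac{\zeta_k}{\varrho_k}\quad(j\le n),\qquad p_m=h-\sum_{j\le n}p_j.\tag{9}
$$

With $M$ as in Lemma 1, we have $\Phi(x)=M(x-\beta(x))-\frac12\|\beta(x)\|^2$. So if $y$ is the minimizer in (8), then

$$
\nabla\Phi(x)=x-y-\sum_k\beta_k(x)e_k+\sum_k\big(\zeta_k(y)-\zeta_k(x)\big)\nabla\beta_k(x).\tag{10}
$$

Let $X_j$ consist of $0$ and the values of the current clock $c_j$ at all points sent to group $j$ so far.

> **Algorithm 3:** step $t$ of a stage
>
> 1. Each group $j\le n$ with $S^7\tau_j\mid t$ may be queried once. Answer by (9), using the floors created so far.
> 2. Receive a query $x_t$ to group $m$.
> 3. For each $j$ with $T_j\mid t$, open a new clock $c_j$ and set all pivots of level $j$ to $0$.
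> 4. For each $j$ with $\tau_j\mid t$, in increasing order:
>    - (a) Move each pivot $\gamma_v$ of level $j$ to the least $\gamma\ge\gamma_v+\tau_j/S^4$ with $\operatorname{dist}(\gamma,X_j)\ge2w_j$. Add $s_v$ times its displacement to $b$.
>    - (b) For each $v$ of level $j$, create the *floor* $\ell_v-\bar g_j\zeta_k$, with a new unopened key and centre $\bar\gamma_k=\gamma_v$.
>    - (c) Add $\tau_j/S^2$ to $b$.
> 5. Open $\xi_t$ and $\omega_t$. For all $\lambda$ and $j$, create the *links* $\ell_\lambda-s_\lambda\xi_t$ and the *walls* $\ell_\lambda\pm c_j-S^2(t\bmod T_j)-S\omega_t$.
> 6. Let $P_t$ be the maximum of all pieces created so far, including those of earlier stages. Let $y_t$ solve (8) at $x_t$, with $P_t$ in place of $P$ and all unopened coordinates fixed at $0$. Answer by (8)–(10) with this $y_t$, summing only over opened keys.
> 7. Call a leaf $\lambda$ *hit* if $\ell_\lambda(y_t)\ge P_t(y_t)$. If there are hit leaves, choose one and run $\mathtt{Lower}(\lambda,s_\lambda^2)$.
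> 8. For each $j$ with $\tau_j\mid t+1$, open the remaining keys of level $j$.

Every coordinate opened after Line 6 vanishes at both $x_t$ and $y_t$.

### D.4 Properties of the Oracle

**Lemma 3.** *Within each stage, the following hold.*

(a) *If all clocks opened after some moment vanish at $x$, then $\mathcal C(x)$ does not increase after that moment.*

(b) *We have $b<D$, and $0\le\gamma_v\le ST_j$ for each $v$ of level $j$.*

(c) *Let $k$ be the current floor of a node $v$ of level $j$, and let $\ell_v^\circ$ be the line used to create it. From Line 4(c) until the end of the phase,*

$$
\tau_j/S^2\le\ell_v^\circ-\ell_v\le S^2\tau_j/100,\qquad|\gamma_v-\bar\gamma_k|\le S\tau_j .
$$

(d) *Any point lies in the supports of at most $S^8$ bumps that share a clock.*

(e) *For each piece $a$ of the stage, $a-\pi$ depends only on the coordinates of the stage. It satisfies $(a-\pi)(\theta u)\le-\theta$ for all $\theta\ge0$.*

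*Proof.* (a) Line 3 renews the clocks of all levels $j\ge j_0$, for some $j_0$. At $x$, each leaf line then takes the value of its ancestor of length $j_0-1$, which is at most the old $\mathcal C(x)$. In Line 4(a), a displacement $a$ raises a line by at most $s_va/5$, while $b$ grows by $s_va$. Lines 4(c) and 7 raise no line.

(b) Fix an epoch of level $j$. The set $X_j$ only grows during it. It has at most $T_j/(S^7\tau_j)$ elements, since the query at the first step precedes the opening of the clock.

Each displacement in Line 4(a) is $\tau_j/S^4$ plus the length of an interval covered by the $2w_j$-neighbourhood of $X_j$. For a fixed pivot these intervals are disjoint, because the pivot never moves left. Its total displacement in Line 4(a) is therefore at most

$$
\frac{T_j}{S^4}+4w_j\frac{T_j}{S^7\tau_j}=\frac{5T_j}{S^4}.
$$

Together with (7), this gives $\gamma_v\le ST_j$.

The sum of $s_v$ over one level is at most $4^n=S^2/10^4$. So Line 4 at level $j$ adds at most $2T_j/S^2$ to $b$ per epoch. By (7), $b\le q^nT+2nT/S^2<D$.

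(c) Line 4(c) gives the lower bound. During the rest of the phase, $\ell_v$ changes only through Line 7 and through Line 4 at deeper levels, and both only lower it. The phase consists of whole epochs of every deeper level. Hence the total decrease is at most

$$
\big((2n+1)/S^2+4^n\big)\tau_j\le S^2\tau_j/100 .
$$

During this time the pivot moves only in Line 7, so (7) bounds its displacement.

(d) For one node and one clock, successive centres are at least $\tau_j/S^4$ apart. Each support has length at most $4w_j$ in the clock. The number of bumps is thus at most $2^n(4S^7+1)\le S^8$.

(e) The first claim follows from the definitions. Part (a) at the origin gives $(\ell_v-\pi)(0)\le0$. Every clock equals $\theta$ at $\theta u$, and the clock slopes of $\ell_v$ sum to $s_v-1$. So $(\ell_v-\pi)(\theta u)\le(s_v-1)\theta$. Relative to its line, a link subtracts $s_\lambda\theta$, a floor subtracts $S\theta$, and a wall subtracts at least $(S-1)\theta$. For a guard, the value is $-D-\theta$. ∎

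A piece is *active* if it attains $P_t(y_t)$.

**Lemma 4.** *At every step $t$, the following hold.*

(a) *After Line 7, $\mathcal C(y_t)\le P_t(y_t)$.*

(b) *If an active piece depends on a key $\zeta_k$ that is unopened in Line 6, then it is the floor $k$, and $\beta_k(x_t)=g_k$.*

(c) *$P(y_t)=P_t(y_t)$.*

*Proof.* The optimality conditions for $y_t$ hold with some convex combination $G$ of gradients of active pieces. In particular,

$$
\langle e,y_t-x_t+G\rangle=0\quad\text{for every opened }e\text{ that is not a key.}\tag{11}
$$

All coefficients of $\xi_t$ and $\omega_t$ lie in $[-S,0]$. All coefficients of a current clock lie in $[-S,S]$. Therefore

$$
\xi_t(y_t)\ge0,\qquad0\le\omega_t(y_t)\le S,\qquad|c_j(y_t)-c_j(x_t)|\le S/L_j^2\le1.\tag{12}
$$

The current floor of the root gives $P_t(y_t)\ge\pi(y_t)-b>\pi(y_t)-D$. So a guard is inactive whenever its coordinate is nonnegative at $y_t$.

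(a) We first show that at most one leaf is hit. If $\lambda$ is hit, then $\ell_\lambda(y_t)$ is at least the value of each of its walls. By (12),

$$
|c_j(y_t)|\le S^2T_j\quad\text{for all }j .
$$

Suppose that two leaves $\lambda^0,\lambda^1$ are hit. They descend from $v0$ and $v1$ for some node $v$, say of level $j$. By Lemma 3(b), for $i=0,1$,

$$
|\ell_{\lambda^i}(y_t)-\ell_{vi}(y_t)|\le\sum_{j'>j}\frac S{100}(S^2+S)T_{j'}<\frac{\tau_j}{S^2}.
$$

The current floor of $v$ has the value $\ell_v^\circ(y_t)$, since its key is unopened. Lemma 3(c) now gives the contradiction

$$
P_t(y_t)\le\tfrac34\ell_{\lambda^0}(y_t)+\tfrac14\ell_{\lambda^1}(y_t)<\ell_v(y_t)+\frac{\tau_j}{S^2}\le\ell_v^\circ(y_t)\le P_t(y_t).
$$

If no leaf is hit, (a) is immediate. Otherwise, let $\lambda$ be the hit leaf. A link of step $t$ can be active only if its leaf is hit, and the guard of $\xi_t$ is inactive. So (11) gives $\xi_t(y_t)\le s_\lambda$, and hence

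$$
P_t(y_t)\ge\ell_\lambda(y_t)-s_\lambda^2 .
$$

Line 7 lowers $\ell_\lambda$ by $s_\lambda^2$ and raises no line. This proves (a).

(b) The guard of $\zeta_k$ is inactive, so the piece is the current floor of some node $v$, say of level $j$. By (a), the state after Line 7 satisfies

$$
\ell_v^\circ(y_t)=P_t(y_t)\ge\max_{i=0,1}\ell_{vi}(y_t)\ge\ell_v(y_t)+\frac{s_v}5|c_j(y_t)-\gamma_v| .
$$

Using Lemma 3(c), (12) and $5/s_v\le S/20$, we obtain

$$
|c_j(x_t)-\bar\gamma_k|\le1+\frac{S^3\tau_j}{2000}+S\tau_j\le w_j .
$$

Thus $\beta_k(x_t)=g_k$.

(c) We check that no later piece exceeds $P_t(y_t)$ at $y_t$. By (a) and Lemma 3(a), every later line of this stage is at most $P_t(y_t)$ there. This covers later links and floors. It also covers later walls whose clock is opened after step $t$. Later guards have the value $\pi(y_t)-D<P_t(y_t)$.

Now take a wall of a step $t'>t$ in the same epoch of its level $j$. Let $\mathcal C_t$ denote $\mathcal C$ in Line 5 of step $t$. At $y_t$, this wall is at most

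$$
\mathcal C_t(y_t)+|c_j(y_t)|-S^2(t\bmod T_j)-S^2 .
$$

Since $\omega_t(y_t)\le S$, this does not exceed the largest wall of step $t$.

By (6), the next base is a convex combination of $\pi-D$ and the guards of this stage:

$$
\tfrac12(\pi-D)+\tfrac12\sum_e\frac{u_e^2}{E}\Big(\pi-D-\frac{\langle e,x\rangle}{u_e}\Big).
$$

So it is at most $P_t(y_t)$ at $y_t$. All coordinates of later stages vanish at $y_t$. By (6), the subsequent bases, including $\pi_{R+1}$, are no larger there. By Lemma 3(e) with $\theta=0$, each piece of a later stage is at most its base at $y_t$. ∎

**Lemma 5.** *Every answer of the oracle is correct for the final instance (9).*

*Proof.* Consider a query $x$ to a group $j\le n$. At that moment, all existing keys of level $j$ are open. For any later floor $k$ of this level, we have $\zeta_k(x)=0$. We also have $\beta_k(x)=0$, because the clock value of $x$ belongs to $X_j$ when the centre is chosen. So the term $k$ contributes to neither $p_j(x)$ nor $\nabla p_j(x)$.

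Now consider the query $x_t$. We claim that $y_t$ solves the full problem (8). By Lemma 4(c), the vector $G$ in (11) belongs to $\partial P(y_t)$. The optimality conditions hold in all opened coordinates by the definition of $y_t$. They hold in unopened coordinates other than keys, since $G$, $x_t$ and $y_t$ vanish there.

For an unopened key, the term $g_k\max\{0,-\zeta_k\}$ has subdifferential $[-g_k,0]$. The optimality condition is therefore

$$
\langle G,e_k\rangle+\beta_k(x_t)\in[0,g_k].
$$

By Lemma 4(b), either $\langle G,e_k\rangle=0$, or $\langle G,e_k\rangle\in[-g_k,0]$ and $\beta_k(x_t)=g_k$. The condition holds in both cases, which proves the claim.

An unopened key thus contributes nothing to $\Phi(x_t)$ or to $\sum_{j\le n}p_j(x_t)$. By (10), it contributes $-\beta_k(x_t)e_k$ to $\nabla\Phi(x_t)$. By (9), it contributes the same vector to $\sum_{j\le n}\nabla p_j(x_t)$. These contributions cancel in $\nabla p_m(x_t)$, so the answer in Line 6 is exact. ∎

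**Lemma 6.** *The function $h$ is $\frac32\mu$-strongly convex. The gradient $\nabla p_j$ is $\delta_j$-Lipschitz for $j\le n$, and $\nabla p_m$ is $\frac52$-Lipschitz. The minimizer $x_*$ is a positive multiple of $\sum_{r=0}^R2^{-r}u^{(r)}$.*

*Proof.* For every floor of level $j$, the ratio $g_k/\varrho_k$ equals $\alpha_j:=S^{-28}\tau_j^{-2}$. Each term of $p_j$ has Hessian norm at most $12\alpha_j$. The Hessian of $p_j$ is block diagonal, with one block for each clock and its keys. Lemma 3(d) gives

$$
\|\nabla^2p_j\|\le12S^8\alpha_j\le\delta_j .
$$

In the same way, $\beta$ is Lipschitz with constant at most $2S^8\alpha_n\le1/10$.

For $G\in\operatorname{dom}Q^*$, define

$$
\Psi_G(x)=\langle G,x\rangle-Q^*(G)-\tfrac12\|G+\beta(x)\|^2 .
$$

The coefficient of $\zeta_k$ lies in $[-g_k,0]$ in every piece and in $\pi_{R+1}$. For floors and guards this is immediate. For later stages, it follows from the convex combination in the proof of Lemma 4(c). Hence $\langle G,e_k\rangle\in[-2g_k,0]$, and $|\langle G,e_k\rangle+\beta_k|\le2g_k$.

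The Hessian of $\Psi_G$ is diagonal in our coordinates and is supported on the clocks. Each bump of level $j$ contributes at most $(2^2+2\cdot10)\alpha_j^2$ in absolute value. By Lemma 3(d), $\tau_n^2=T$ and (5),

$$
\|\nabla^2\Psi_G\|\le24S^8\alpha_n^2\le S^{-40}T^{-2}\le\mu/2 .
$$

Fix $x$ and take $G=\nabla M(x-\beta(x))$. By Lemma 1, for every $x'$,

$$
0\le\Phi(x')-\Psi_G(x')\le\tfrac12(1.1)^2\|x'-x\|^2 .
$$

In particular, $\Phi$ and $\Psi_G$ have the same value and gradient at $x$. It follows that

$$
\tfrac34\mu\|x'-x\|^2\le h(x')-h(x)-\langle\nabla h(x),x'-x\rangle\le\|x'-x\|^2 .
$$

So $h$ is $\frac32\mu$-strongly convex and $\nabla h$ is $2$-Lipschitz. Since $\sum_{j\le n}\delta_j\le\frac12$, the bound for $p_m$ follows.

To find the minimizer, put $y_*=H\sum_r2^{-r}u^{(r)}$. By Lemma 3(e), every piece of stage $r$ is at most $\pi_r(y_*)-4^{-r}H$ at $y_*$. On the other hand, (6) and $H=5D$ give

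$$
\pi_{R+1}(y_*)\ge\pi_r(y_*)-\tfrac43\,4^{-r}\big(D+\tfrac H2\big)>\pi_r(y_*)-4^{-r}H .
$$

All keys are positive at $y_*$. Hence $Q=\pi_{R+1}$ near $y_*$, and $\nabla Q(y_*)=-y_*/(2EH)$.

Let $x_*=(1-\frac1{2EH})y_*$. In the units of its stage, every clock is at least $H/2\ge500T/S$ at $x_*$. By Lemma 3(b), a bump vanishes when its clock exceeds $ST_j+2w_j\le2T/S^4$. So $\beta=0$ near $x_*$. Since $x_*=y_*+\nabla Q(y_*)$, the point $y_*$ solves (8) at $x_*$. By (10) and the choice of $\mu$,

$$
\nabla h(x_*)=-\frac{y_*}{2EH}+2\mu x_*=0 .\qquad∎
$$

## E Proof of Theorem 3

Use the profile of Appendix D.1. Put

$$
R=\big\lfloor\log_2\tfrac1\varepsilon\big\rfloor-1\ge\tfrac13\log_2\tfrac1\varepsilon,\qquad N_i=\frac R{20}\Big(\frac54\Big)^n\sqrt{\frac{\delta_i}\mu}.
$$

Take $d\ge6(R+1)T$, which exceeds the total number of coordinates and submitted points. Suppose that a deterministic method always finds an $\varepsilon$-solution with at most $N_i$ rounds for each group $i$. On any sequence of answers, we let it stop and output $0$ rather than exceed a budget. This does not change its behaviour on valid instances.

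Run the method against Algorithm 3. A request to group $m$ uses one step. A request to a group $j\le n$ waits for the next free slot in Line 1, and we submit dummy queries $x_t=0$ in the meantime. The wait is at most $S^7\tau_j$ steps. By (5), the number of steps used is at most

$$
N_m+\sum_{j\le n}S^7\tau_jN_j\le\frac{\sqrt{120}}{20}\Big(\sqrt3+\frac n{S^2}\Big)RT<RT .
$$

So the method outputs a point $\hat x$ before stage $R$ begins. Count $\hat x$ as a submitted point and finish all stages with dummy queries.

By Lemmas 5 and 6, we obtain a valid instance on which the method has exactly this run. The coordinates of stage $R$ were opened after $\hat x$ was submitted, so $\langle\hat x,u^{(R)}\rangle=0$. The vectors $u^{(r)}$ are orthogonal and have equal norms. Lemma 6 therefore gives

$$
\frac{\|\hat x-x_*\|}{\|x_0-x_*\|}\ge\frac{2^{-R}}{\sqrt{4/3}}>2^{-R-1}\ge\varepsilon .\tag{13}
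$$

This is a contradiction. Since $R\ge\frac13\log_2\frac1\varepsilon$, the stated bound follows.

It remains to make the instance infinitely differentiable. The functions $p_1,\dots,p_n$ already are. Convolve $h$ with a smooth probability density supported in a ball of radius $\rho$. This preserves the curvature bounds and changes the gradient by $\mathcal O(\rho)$ uniformly. It also changes the values at the queries by $\mathcal O(\rho)$.

Choose fixed disjoint balls around the finitely many distinct points sent to group $m$. In each ball, add an affine function times a fixed smooth cutoff to restore the original value and gradient at the centre. These corrections have $C^2$ norm $\mathcal O(\rho)$. Redefine $p_m$ by (9).

All answers are unchanged, and the minimizer moves by $\mathcal O(\rho)$. For small $\rho$, Assumptions 1–2 still hold by the slack in Lemma 6, and the ratio in (13) still exceeds $\varepsilon$. ∎

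## F Proof of Theorem 4

The upper bound is the better of Theorems 1 and 2, since $\delta_i\le\Delta_i$.

For the lower bound, choose an absolute constant $C_0\ge1$ such that the profile of Theorem 3 with $m'$ groups satisfies $\log(\Delta_{m'}/\mu)\le C_0m'^2$. Put

$$
m'=\min\Big\{m,\Big\lfloor\sqrt{(\log\kappa)/C_0}\Big\rfloor\Big\}\ge\frac{\nu}{\sqrt{C_0}}-1 .
$$

If $m'\ge2$, this profile is admissible in Definition 2. Theorem 3 and $\Delta_i\le2\delta_i$ give

$$
\Pi(m,\kappa,\varepsilon)\ge\frac1{60\sqrt2}\Big(\frac54\Big)^{m'-1},
$$

which is at least $ce^{c\nu}$ for a small absolute constant $c$.

If $m'\le1$, then $\nu\le2\sqrt{C_0}$. The classical bound quoted in Section 5.1, applied to one group with $\delta_1=\mu$, shows that $\Pi$ is at least a positive absolute constant. Decreasing $c$ covers this case. ∎
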